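# Adaptive Distance Estimation: Robustness at the Johnson–Lindenstrauss Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projections estimate the distances from a query to $n$ points in $d$ dimensions, to relative error $\epsilon$, with $\tilde O((n+d)/\epsilon^2)$ memory and time. This guarantee is lost when queries depend on earlier answers. Known data structures that keep the query time under $Q$ adaptive queries use about $\min\{d,\sqrt Q\}$ times more memory per point. We remove this overhead. Our data structure answers $Q$ adaptive queries with $\tilde O((n+d)/\epsilon^2)$ bits and worst-case query time $\tilde O((n+d)/\epsilon^2)$, where $Q$ enters only through logarithms. Its memory per point is optimal up to logarithmic factors, even for non-adaptive queries. The construction keeps a hierarchy of short-lived models of each point's Fourier features and certifies after every query that neighboring models agree. It also tracks each frequency moment $F_p$, $0\le p\le 2$, of an adaptive insertion–deletion stream in $\tilde O(1/\epsilon^2)$ bits.

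## 1 Introduction

Nearest-neighbor classifiers, kernel methods and retrieval systems all compare a query with many stored vectors. The Johnson–Lindenstrauss (JL) lemma makes this cheap, since $\tilde O(1/\epsilon^2)$ random projections of each vector suffice. Its guarantee requires the query to be independent of the projections. That fails in an optimization loop, or when a user probes a deployed model. In fact, every linear sketch can be broken by polynomially many adaptive queries (Hardt & Woodruff, 2013).

Cherapanamjeri & Nelson (2020) posed *adaptive distance estimation* to address this failure. Their solution has the JL query time but takes more memory than the uncompressed data. Cherapanamjeri et al. (2023) reduced the memory per point to $\tilde O(\sqrt Q/\epsilon^2)$ for $Q$ queries. Running the robust streaming algorithm of Gribelyuk et al. (2026a) once per point replaces $\sqrt Q$ by logarithms. However, this needs $\mathrm{poly}(1/\epsilon)$ memory per point, and one query takes $nd$ stream updates. To our knowledge, it has been open whether the memory and the time of JL can be attained together under adaptivity.

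We show that they can. Our data structure rewrites its memory as queries arrive. For each point it keeps a hierarchy of models whose lifetimes halve from one level to the next. The oldest model represents the point itself, and the youngest is a single number. A small private sample tests each adjacent pair of models. Every failed test brings the pair closer, so each sample sees only $\tilde O(1/\epsilon^2)$ failures.

A standard reusable holdout would need $\tilde O(1/\epsilon^3)$ samples to survive this many failures. To reach $\tilde O(1/\epsilon^2)$, we split the sample into a chain of blocks in which each block learns and corrects the overfitting of its predecessor.

Our contributions are the following.

1. We introduce *product tracking*, an online problem to which distance and moment estimation reduce, and solve it against adaptive adversaries with $\tilde O(1/\epsilon^2)$ memory and time per round.
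2. We obtain adaptive distance estimation with $\tilde O((n+d)/\epsilon^2)$ memory and query time, even when the adversary also moves the stored points. The $n/\epsilon^2$ term in the memory is necessary.
3. We obtain robust $F_p$ estimation for $0\le p\le2$ in $\tilde O(1/\epsilon^2)$ bits.

## 2 Setting and Notation

**Adaptive distance estimation.** The data structure receives $x_1,\dots,x_n$ during setup and has no access to them afterwards. An adversary then performs at most $Q$ operations. A *move* $(i,v)$ replaces $x_i$ by $x_i+v$. A *query* $q$ must be answered by numbers $\hat F_1,\dots,\hat F_n$ with
$$|\hat F_i-\|x_i-q\|_2^2|\le\epsilon\|x_i-q\|_2^2\qquad\text{for all }i .$$
Points and queries always lie in $\{-\Phi,\dots,\Phi\}^d$. The adversary is computationally unbounded and knows the points and all earlier answers, but not the memory of the data structure. All answers must be correct simultaneously with probability at least $1-\delta$.

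**Cost model.** Memory is the number of bits carried from one operation to the next, including stored randomness. Within an operation, arithmetic, elementary functions, and drawing a fresh uniform, Gaussian or exponential variable each take unit time.

**Additional notation.** Accuracy and failure parameters lie in $(0,1)$, and $Q\ge2$. The notation $\tilde O$ hides powers of logarithms of the problem parameters, including $Q$, $\Phi$ and $1/\delta$. For a distribution $\mu$ on a finite set $\Omega$, we write $\mu f$ for the mean of $f$ and $\|f\|_\mu^2=\mu|f|^2$. The closed complex unit disc is $\mathbb D$, and $\Pi(z)=z/\max\{1,|z|\}$ is the projection onto it. The imaginary unit is $\mathrm i$.

## 3 The Product-Tracking Framework

If $\omega$ is a standard Gaussian vector, then $\mathbb E e^{\mathrm i\langle\omega,y\rangle}=e^{-\|y\|_2^2/2}$. Adding $v$ to $y$ multiplies the integrand by $e^{\mathrm i\langle\omega,v\rangle}$, a factor that does not depend on $y$. We abstract this situation as follows.

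**Definition 1 (Tracker).** In round $t=1,\dots,Q$, an adversary who has seen $a_1,\dots,a_{t-1}$ chooses $\chi_t:\Omega\to\mathbb D$. The algorithm may sample from $\mu$ and may evaluate $\chi_t$ during this round only. It then outputs $a_t$. It is a *$(\gamma,\delta,Q)$-tracker of size $S$* if, for every $\mu$ and every adversary,

1. with probability at least $1-\delta$, we have $|a_t-\operatorname{Re}\mu(\chi_1\cdots\chi_t)|\le\gamma$ for all $t$; and
2. it carries at most $S$ elements of $\Omega$ and $S$ further bits between rounds, and uses at most $S$ samples, evaluations and operations per round.

Without adaptivity, it suffices to maintain the product on one sample. An adaptive adversary can overfit that sample. The sample cannot simply be replaced, because the earlier factors are no longer available.

### 3.1 Relation to Distances and Moments

The following statements are proved in Appendix A. Let $U$ be the least power of two that is at least $4d\Phi^2$, and let $\Lambda=\{1,2,4,\dots,U\}$.

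**Proposition 2.** Given an $(\epsilon/300,\ \delta/(2n|\Lambda|),\ Q+1)$-tracker of size $S$, adaptive distance estimation can be solved with memory and query time $\tilde O(nS+d/\epsilon^2)$. A move, and the setup of one point, take time $\tilde O(S+d/\epsilon^2)$.

In an insertion–deletion stream, a vector $y$ starts at zero and receives $Q$ adaptively chosen updates $y\leftarrow y+ve_j$, staying in $\{-\Phi,\dots,\Phi\}^d$. Its $p$-th moment is $F_p(y)=\sum_{j:y_j\ne0}|y_j|^p$.

**Proposition 3.** Let $0\le p\le2$. Given an $(\epsilon/400,\ \delta/|\Lambda|,\ Q)$-tracker of size $S$, one can use $\tilde O(S)$ bits to report $F_p(y)$ to relative error $\epsilon$ after every update, with overall probability at least $1-\delta$.

For comparison we record a standard encoding bound.

**Proposition 4.** Let $K=\lfloor1/(4\epsilon)\rfloor\ge1$. If $d,Q\ge K^2$, $\Phi\ge K$ and $\delta\le1/2$, then distance estimation requires at least $nK^2-1$ bits, even for a fixed sequence of queries.

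## 4 Algorithms for Adaptive Queries

**Theorem 5 (Size of the tracker).** There is a $(\gamma,\delta,Q)$-tracker of size $\gamma^{-2}\operatorname{polylog}(Q/(\gamma\delta))$.

Together with Propositions 2 and 3, this gives our main result and its streaming counterpart.

**Theorem 6 (Adaptive distance estimation).** Adaptive distance estimation can be solved with $\tilde O((n+d)/\epsilon^2)$ bits of memory. In the worst case, a query takes time $\tilde O((n+d)/\epsilon^2)$, a move takes time $\tilde O(d/\epsilon^2)$, and setup takes time $\tilde O(nd/\epsilon^2)$.

**Corollary 7.** For $0\le p\le2$, the moment $F_p$ of an adaptive insertion–deletion stream can be tracked to relative error $\epsilon$ in $\epsilon^{-2}\operatorname{polylog}(dQ\Phi/(\epsilon\delta))$ bits.

| Method | Adaptive | Memory | Query time |
|---|---|---|---|
| JL with a dense matrix | no | $(n+d)/\epsilon^2$ | $(n+d)/\epsilon^2$ |
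| Cherapanamjeri & Nelson (2020) | yes | $(n+d)d/\epsilon^2$ | $(n+d)/\epsilon^2$ |
| Cherapanamjeri et al. (2023) | yes | $(n\sqrt Q+d)/\epsilon^2$ | $(n+d)/\epsilon^2$ |
| Gribelyuk et al. (2026a), one copy per point | yes | $n\operatorname{poly}(1/\epsilon)+d$ | at least $nd$ |
| Theorem 6 | yes | $(n+d)/\epsilon^2$ | $(n+d)/\epsilon^2$ |
| Lower bound (Proposition 4) | no | $n/\epsilon^2$ | – |

*Table 1: Cost of estimating all $n$ distances. Logarithmic factors are omitted, and stored random transforms count as memory.*

### 4.1 A Hierarchy of Short-Lived Models

The tracker uses its samples only through the following interface, a variant of the reusable holdout of Dwork et al. (2015).

**Definition 8 (Holdout).** A holdout draws a private sample from $\mu$. It receives up to $k$ adaptively chosen pairs $(f,\theta)$, with $f:\Omega\to[-\frac12,\frac12]$ and $\theta\ge0$, and it evaluates $f$ only on its sample. It replies with $\bot$ or a number, and always with a number if $\theta=0$.

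- The reply $\bot$ is *valid* if $|\mu f|\le\theta$.
- A numerical reply $y$ is *valid* if $|y-\mu f|\le\alpha$ and $|\mu f|\ge\theta-\alpha$.

It is an *$(\alpha,\delta,k,B)$-holdout* if, with probability at least $1-\delta$, every reply preceded by fewer than $B$ numerical replies is valid.

Dividing $f$, $\theta$ and $\alpha$ by four gives a holdout for the range $[-2,2]$, which is the version used below.

Algorithm 1 is written in terms of *models* $u_0,\dots,u_D:\Omega\to\mathbb D$. It stores only the values of $u_h$ and $u_{h+1}$ on the sample of the holdout $\mathcal H_h$. This is possible because all updates act pointwise, and both models are constant when $\mathcal H_h$ is created. The symbol $[z]$ rounds the real and imaginary parts of $z$ towards zero to multiples of $\zeta$.

> **Algorithm 1: Tracker**
>
> Set $D=\lceil\log_2Q\rceil$, $\alpha=\gamma/(8D)$, $\zeta=\alpha/(12Q(D+1))$, $J=\lceil2/\alpha^2\rceil$, $c=1+\lceil\log_2J\rceil$, $B=c(\lfloor4/\alpha^2\rfloor+1)$ and $u_0\equiv1$.
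>
> In round $t$:
>
> 1. **Reset.** For each $h$ such that $2^{D-h}$ divides $t-1$: if $h\ge1$, set $u_h\equiv0$; if $h<D$, replace $\mathcal H_h$ by a new $(\alpha,2^{-D}\delta,cQ,B)$-holdout.
> 2. **Multiply.** Set $u_h\leftarrow[\chi_tu_h]$ for all $h$.
> 3. For $h=0,\dots,D-1$, with $f_\eta=\operatorname{Re}(u_h-[\Pi(u_{h+1}+\eta)])$:
>    - **Test.** Submit $(f_0,7\alpha)$ to $\mathcal H_h$. If the reply is $\bot$, go to the next $h$. Otherwise let $s\in\{\pm1\}$ be its sign.
>    - **Search.** Set $\mathrm{lo}=0$ and $\mathrm{hi}=J$. While $\mathrm{hi}>\mathrm{lo}+1$, let $j=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ and submit $(f_{sj\alpha},0)$. If the reply $y$ has $sy\ge2\alpha$, set $\mathrm{lo}=j$; otherwise set $\mathrm{hi}=j$.
>    - **Correct.** With $\eta=s\alpha\cdot\mathrm{lo}$, set $u_{h'}\leftarrow[\Pi(u_{h'}+\eta)]$ for all $h'>h$.
> 4. **Output** $u_D$, which is a real constant.

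The analysis in Appendix B rests on three observations.

- The model $u_0$ is the true product up to rounding. After step 3, adjacent models have nearly equal real means, so $u_D$ is accurate.
- A correction at level $h$ lowers $\|u_h-u_{h+1}\|_\mu^2$ by $\alpha^2$. It applies the *same* non-expansive map to all younger models, so it does not undo their progress.
- The model $u_{h+1}$ is reset only twice during the life of $\mathcal H_h$. Each holdout therefore sees $O(1/\alpha^2)$ corrections, however long it lives.

### 4.2 A Chained Holdout

Algorithm 1 needs $B=\tilde O(1/\alpha^2)$. The bound $\tilde O(\sqrt B/\alpha^2)$ obtained from differential privacy (Dwork et al., 2015; Bassily et al., 2016) would give a tracker of size $\tilde O(1/\gamma^3)$. Algorithm 2 removes the extra factor. It divides its sample into *blocks* $0,\dots,L$. *Link* $\ell$ runs an online logistic regression that tries to tell block $\ell$ from block $\ell-1$, and uses the fit to predict the difference of their means.

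> **Algorithm 2: Chained holdout**
>
> Set $\iota_0=\ln(4k/\delta)$, $\beta=\alpha/(12\iota_0)$ and $R=\lceil4B+8\iota_0\rceil$. Let $L$ be the least positive integer with $2^L\ge32L^2/\beta^2$. Set
> $$\iota=\ln\frac{20kL}\delta,\quad\tau=\frac\beta{2L},\quad\sigma=\frac\beta{\sqrt{2\iota}},\quad m=\Big\lceil\frac{80\iota\sqrt R}\beta+\frac{250\iota}{\tau^2}\Big\rceil .$$
> Draw $\omega_{i\ell}\sim\mu$ independently for $1\le i\le m$ and $0\le\ell\le L$. For $\ell\ge1$, write $\nabla_{i\ell}f=f(\omega_{i\ell})-f(\omega_{i,\ell-1})$ and set $w_{i\ell}=0$.
>
> On query $(f,\theta)$:
>
> 1. For each link $\ell=1,\dots,L$, let $\varrho_\ell=\frac1m\sum_i(1-\tanh w_{i\ell})\nabla_{i\ell}f$. While $|\varrho_\ell|>\tau$, make a *step*: add $\tau\operatorname{sgn}(\varrho_\ell)\nabla_{i\ell}f$ to $w_{i\ell}$ for all $i$, and recompute $\varrho_\ell$.
> 2. Compute $\hat a=\frac1m\sum_i\big(f(\omega_{i0})+\sum_{\ell=1}^L\tanh(w_{i\ell})\nabla_{i\ell}f\big)$.
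> 3. Draw $\xi\sim N(0,1)$ and $Z\sim\mathrm{Exp}(1)$, and let $y=\hat a+\sigma\xi$. Reply $y$ if $|y|+2\beta+8\beta Z\ge\theta$, and $\bot$ otherwise.

**Theorem 9 (Guarantee for Algorithm 2).** Algorithm 2 is an $(\alpha,\delta,k,B)$-holdout. Its sample size and its worst-case time per query are $\tilde O(\sqrt B/\alpha+1/\alpha^2)$.

The adversary can overfit the first blocks. A link, however, can only learn as much as has leaked about its two blocks, and each unit that it learns leaks only a small fraction of a unit. The leakage thus decays geometrically along the chain, and the last block never affects a reply. Appendix C gives the proof.

## 5 Related Work

The closest work on our problem is listed in Table 1. We take the shared randomized Hadamard transform from Cherapanamjeri & Nelson (2022), and the idea of subsampling its coordinates from that paper and from Cherapanamjeri et al. (2023). The $\sqrt Q$ overhead is characteristic of methods based on differential privacy (Hassidim et al., 2020). Attacks on linear sketches (Hardt & Woodruff, 2013; Cohen & Stemmer, 2026) do not apply here, since our memory is nonlinear in the input and is continually resampled.

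Gribelyuk et al. (2026a) showed that $F_2$ can be tracked robustly on insertion–deletion streams in polylogarithmic space, and Gribelyuk et al. (2026b) treat other small moments. Algorithm 1 follows their plan of checking a learner with a private sketch and recursing over blocks of time. Learning only from failed tests goes back to Hardt & Rothblum (2010). What we add is the common non-expansive update on bounded features, which keeps the number of corrections at $\tilde O(1/\epsilon^2)$. Fourier features are due to Rahimi & Recht (2007), and the log-cosine estimate of a norm is due to Kane et al. (2010).

Very recently, Gribelyuk et al. (2026c) studied whether $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples suffice for $k$ adaptive statistical queries, together with robustness on insertion–deletion streams. Theorem 9 and Corollary 7 may overlap with their results, and we claim no priority for these two statements. A space bound for a single stream does not by itself give the query time in Theorem 6.

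The proof of Theorem 9 uses three known devices: a union bound over short transcripts (Blum & Hardt, 2015; Dwork et al., 2015), the second-order multiplicative update of Cesa-Bianchi et al. (2007), and the charging of near-threshold tests to failed ones, as in analyses of the sparse vector technique (Cohen & Lyu, 2023).

## 6 Conclusion and Future Work

Euclidean distances can be estimated under adaptive queries with the memory and time of a dense JL sketch, up to logarithmic factors. We have not optimized those factors, and they are too large for practical use. Other open directions are a comparable query time for $\ell_p$ distances with $p<2$, and the optimal memory of data structures that may not write during a query.

# Appendices

## A Proofs of the Relations to Distances and Moments

Both reductions turn additive estimates at all scales into one relative estimate.

**Lemma 10 (Choosing the scale).** Let $F\in\{0\}\cup[1,U]$ and $\gamma\le0.01$. Suppose that $|a_\lambda-e^{-F/\lambda}|\le\gamma$ for every $\lambda\in\Lambda$ with $F\le2\lambda$. Let $\hat F=\lambda\ln(1/a_\lambda)$ for the largest $\lambda$ with $a_\lambda<0.6$, and let $\hat F=0$ if there is none. Then $|\hat F-F|\le7\gamma F$.

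*Proof.* Scan the scales downwards. Every scale reached satisfies $F\le1.06\lambda$. This holds for $\lambda=U$. If it holds for $\lambda$ and $a_\lambda\ge0.6$, then $F/\lambda\le\ln(1/0.59)<0.53$, so it holds for $\lambda/2$.

If no scale is selected, then $F<0.53$ and hence $F=0$. At a selected scale, $0.346\le e^{-F/\lambda}\le0.61$. Thus $F\ge0.49\lambda$, and both $a_\lambda$ and $e^{-F/\lambda}$ exceed $1/3$. It follows that $|\hat F-F|\le3\gamma\lambda\le7\gamma F$. ∎

### A.1 Proof of Proposition 2

Pad with zeros so that $d$ is a power of two, keeping $U$ unchanged. Let $H$ be the $d\times d$ Hadamard matrix with entries $\pm1$. For independent $g^{(1)},\dots,g^{(M)}\sim N(0,I_d)$, let $Tz\in\mathbb R^{Md}$ stack the vectors $H\operatorname{diag}(g^{(b)})z$. It can be computed in time $O(Md\log 2d)$. Define
$$\kappa(z)=\frac1{Md}\sum_{j=1}^{Md}\cos((Tz)_j).$$
The next lemma is a discrete special case of the uniform approximation theorem of Cherapanamjeri & Nelson (2022). We prove it for completeness.

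**Lemma 11.** Let $r=1+\log_2d$ and $M\ge16r^2\gamma^{-2}\big(3\ln(3dU)+\ln(2r/\delta')\big)$. With probability at least $1-\delta'$,
$$\big|\kappa(\sqrt{2/\lambda}\,y)-e^{-\|y\|_2^2/\lambda}\big|\le\gamma$$
for all $\lambda\in\Lambda$ and all $y\in\mathbb Z^d$ with $\|y\|_2^2\le\min\{U,2\lambda\}$.

*Proof.* Put $z=\sqrt{2/\lambda}\,y$, so that $\|z\|_2\le2$. For $0\le s<r$, let $I_s$ index the $2^s$ entries of $z$ of largest magnitude, with ties broken by index. Let $I_{-1}=\emptyset$. The conditional expectation of $\kappa(z)$ given the Gaussians in the coordinates $I_s$ is
$$\kappa_s=e^{-\|z-z_{I_s}\|_2^2/2}\,\kappa(z_{I_s}).$$
In particular, $\kappa_{-1}=e^{-\|z\|_2^2/2}$ and $\kappa_{r-1}=\kappa(z)$.

The entries in $I_s\setminus I_{s-1}$ satisfy $z_j^2\le8\cdot2^{-s}$. Since $\|Hv\|_2=\sqrt d\|v\|_2$, Cauchy–Schwarz shows that $\kappa_s$ is $\sqrt{8\cdot2^{-s}/M}$-Lipschitz in the Gaussians of these coordinates. Gaussian concentration gives
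$$\mathbb P(|\kappa_s-\kappa_{s-1}|>\gamma/r)\le2\exp\big(-2^sM\gamma^2/(16r^2)\big).$$
The random variable $\kappa_s-\kappa_{s-1}$ is specified by $\lambda$, by $\|y\|_2^2$, and by the positions and values of $2^s$ entries of $y$. There are at most $(3dU)^{3\cdot2^s}$ choices. A union bound over these choices gives failure probability at most $\delta'/r$ for each $s$. Summing the $r$ increments proves the claim. ∎

*Proof of Proposition 2.* Take $\gamma=\epsilon/300$ and $\delta'=\delta/4$. Clip the Gaussians at $\pm\sqrt{2\ln(8Md/\delta)}$. With probability at least $1-\delta/4$, this changes none of them. Then round them to multiples of $\gamma/(2\sqrt d)$, which changes $\kappa(z)$ by at most $\gamma$ whenever $\|z\|_2\le2$. The resulting linear map, still denoted by $T$, takes $\tilde O(d/\epsilon^2)$ bits.

Store $T$ and the previous query $q^-$, initially zero. Run an independent tracker for each pair $(i,\lambda)$, with $\mu$ uniform on $\{1,\dots,Md\}$. To *feed* $v$ to this tracker means to play one round with $\chi(j)=\exp(\mathrm i\sqrt{2/\lambda}\,(Tv)_j)$.

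- At setup, feed $x_i$ to the trackers of point $i$.
- On a move $(i,v)$, feed $v$ to the same trackers.
- On a query $q$, compute $T(q^--q)$ once, feed $q^--q$ to all trackers, and set $q^-=q$.

At a query, the vectors fed to tracker $(i,\lambda)$ sum to $x_i-q$, so its target is $\kappa(\sqrt{2/\lambda}(x_i-q))$. For any one tracker, the rest of the system is an adversary in the sense of Definition 1. Hence all trackers are accurate with probability at least $1-\delta/2$.

With total probability at least $1-\delta$, every output is therefore within $3\gamma=\epsilon/100$ of $e^{-\|x_i-q\|_2^2/\lambda}$ whenever $\|x_i-q\|_2^2\le2\lambda$. Lemma 10 gives the estimates. Once $Tv$ is known, evaluating $\chi$ takes constant time, which gives the stated costs. ∎

### A.2 Proof of Proposition 3

We use the generator of Nisan (1992), in the manner of Indyk (2006). For any $N,d,b$ and $\gamma'$, it maps a seed of $O((b+\log(Nd/\gamma'))\log2d)$ bits to $d$ blocks of $b$ bits. Consider a branching program of width $N$ that reads the blocks once and in order. Its acceptance probability on the generator's output is within $\gamma'$ of its acceptance probability on uniform blocks.

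Let $\gamma=\epsilon/400$ and fix $\lambda\in\Lambda$. For $p>0$, let $\vartheta$ be the symmetric stable variable with characteristic function $e^{-|v|^p/\lambda}$. For $p=0$, let $\vartheta$ be zero with probability $e^{-1/\lambda}$ and uniform on $[0,2\pi)$ otherwise. In both cases, independent copies satisfy
$$\mathbb E\exp\Big(\mathrm i\sum_j\vartheta_jy_j\Big)=e^{-F_p(y)/\lambda}\qquad(y\in\mathbb Z^d).$$
We make three changes. Each alters this expectation by at most $\gamma$, for every $y\in\{-\Phi,\dots,\Phi\}^d$.

1. Round each $\vartheta_j$ modulo $2\pi$ to the nearest multiple of $2\pi/N$, where $N=\lceil\pi d\Phi/\gamma\rceil$.
2. Generate each rounded variable by a fixed map from $b=\lceil\log_2(2dN/\gamma)\rceil$ random bits, with total variation error at most $N2^{-b}$.
3. Produce these bits by the generator with $\gamma'=\gamma/N$. A program of width $N$ computes $\sum_j\vartheta_jy_j$ modulo $2\pi$, so the probability of each of its $N$ values changes by at most $\gamma/N$.

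Let $\mu$ be uniform on the seeds. On the update $ve_j$, give the tracker the factor $\chi(\omega)=e^{\mathrm iv\vartheta_j(\omega)}$. Its output is within $4\gamma=\epsilon/100$ of $e^{-F_p(y)/\lambda}$. Run one tracker per scale and apply Lemma 10. Seeds have polylogarithmic length, so the memory is $\tilde O(S)$. ∎

### A.3 Proof of Proposition 4

Draw the points uniformly from $\{\pm1\}^{K^2}$, padded with zeros, and query $Ke_1,\dots,Ke_{K^2}$. The squared distances are $2K^2-2Kx_{ij}$. A correct answer errs by at most $4\epsilon K^2\le K$, so it reveals $x_{ij}$. A memory of $s$ bits allows all $nK^2$ signs to be recovered with probability at most $2^{s-nK^2}$. This probability must be at least $1/2$. ∎

## B Theoretical Analysis of Algorithm 1

We instantiate the holdouts with Algorithm 2 and use Theorem 9, which is proved independently in Appendix C. We first define the failure event, then bound the number of corrections, and finally show that the outputs are accurate.

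### B.1 Failure Event

As functions on $\Omega$, the models are determined by the factors $\chi_t$ and the replies of the holdouts. The sample of a holdout thus affects the rest of the system only through its replies, and Definition 8 applies to each holdout separately. Each receives at most $cQ$ queries, and fewer than $2^D$ holdouts are created.

The failure event is that some holdout gives an invalid reply when it has previously given fewer than $B$ numerical replies. Its probability is at most $\delta$.

### B.2 Bounding the Number of Corrections

**Lemma 12 (One correction).** Consider a correction at level $h$ whose test and search replies are valid. Let $u=u_h$ and $v=u_{h+1}$ before the correction, and let $v'=\Pi(v+\eta)$. Then
$$|\mu\operatorname{Re}(u-[v'])|\le5\alpha\qquad\text{and}\qquad\|u-v'\|_\mu^2\le\|u-v\|_\mu^2-\alpha^2 .$$

*Proof.* Let $G(j)=s\,\mu f_{sj\alpha}$. Validity of the test gives $G(0)=s\,\mu\operatorname{Re}(u-v)\ge6\alpha$. Since $J\alpha\ge2/\alpha$, we have pointwise
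$$s\operatorname{Re}\Pi(v+sJ\alpha)\ge\frac{J\alpha-1}{J\alpha+1}\ge1-\alpha ,$$
so $G(J)\le\alpha+\zeta$. The search therefore maintains $G(\mathrm{lo})\ge\alpha$ and $G(\mathrm{hi})\le3\alpha$.

The projection is non-expansive, so $|G(j)-G(j+1)|\le\alpha+2\zeta$. At the end of the search, $\alpha\le G(\mathrm{lo})\le4\alpha+2\zeta$. As $3\zeta\le\alpha$, this proves the first claim. It also gives
$$0\le s\,\mu\operatorname{Re}(u-v')\le5\alpha.\tag{1}$$

View $\mathbb C$ as the Euclidean plane. Since $u$ takes values in $\mathbb D$, the projection satisfies $\langle v+\eta-v',\,u-v'\rangle\le0$ pointwise. Expanding $|u-v|^2$ and averaging yields
$$\|u-v\|_\mu^2\ge\|u-v'\|_\mu^2+\|v-v'\|_\mu^2+2\eta\,\mu\operatorname{Re}(u-v').$$
The last term is nonnegative by (1). Also by (1), $\|v-v'\|_\mu\ge s\,\mu\operatorname{Re}(v'-v)\ge6\alpha-5\alpha=\alpha$. ∎

**Lemma 13.** Outside the failure event, all replies are valid.

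*Proof.* We use induction over the replies. Suppose that all replies so far are valid. Fix $h$ and follow $V=\|u_h-u_{h+1}\|_\mu^2$ from one reset of $u_{h+1}$ to the next. The model $u_h$ is not reset in between, and initially $V\le1$. Apart from rounding, $V$ changes as follows.

- Multiplication by $\chi_t$ does not increase it.
- A correction at a level $h'<h$ applies the same non-expansive map to both models, so it does not increase $V$.
- A correction at a level $h'>h$ changes neither model.
- A correction at level $h$ lowers $V$ by at least $\alpha^2$, by Lemma 12.

Rounding moves $u_h-u_{h+1}$ by at most $3\zeta$ pointwise, and so raises $V$ by at most $12\zeta$. This happens at most $Q(D+1)$ times, for a total increase of at most $1$. Hence level $h$ completes at most $2/\alpha^2$ corrections in this period.

The life of a holdout covers at most two such periods, and one correction uses at most $c$ numerical replies. Before its next reply, any holdout has thus given at most $c\lfloor4/\alpha^2\rfloor+c-1<B$ numerical replies. The next reply is therefore valid. ∎

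### B.3 Proof of Theorem 5

Consider a round outside the failure event. Once step 3 has treated level $h$, we have $|\mu\operatorname{Re}(u_h-u_{h+1})|\le7\alpha$, either by validity of $\bot$ or by Lemma 12. Later corrections in the round change neither of these models. Summing over $h$ gives $|\operatorname{Re}\mu u_0-u_D|\le7D\alpha$.

The model $u_0$ is only multiplied and rounded, so $|u_0-\chi_1\cdots\chi_t|\le\sqrt2\zeta Q\le\alpha$. The error of the output is at most $(7D+1)\alpha\le\gamma$.

At any time there are $D$ holdouts. Since $B=\tilde O(1/\alpha^2)$, Theorem 9 bounds the sample size and the time per query of each by $\tilde O(1/\gamma^2)$. A round makes at most $cD$ queries and updates each stored value at most $D+2$ times.

Finally, each stored number has logarithmically many bits. Model values lie on the $\zeta$-grid in $\mathbb D$. The weights $w_{i\ell}$ are multiples of $\tau\zeta/4$, and Lemma 14 below bounds their magnitude by $2/\tau$. These resource bounds hold on every run. ∎

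## C Theoretical Analysis of Algorithm 2

We first study the *core*, which consists of steps 1 and 2. An *analyst* of the core submits at most $k$ functions $f_t$ and, on submission, marks at most $R$ of them as *reads*. For a read she receives $\hat a_t+\sigma\xi_t$, and otherwise she receives nothing. We may fix her randomness. Sections C.1 and C.2 show that all $\hat a_t$ are accurate. Section C.3 reduces the full algorithm to the core.

Define
$$\Psi_\ell=\sum_i\ln(1+\tanh w_{i\ell}),\qquad A_\ell=\max_t\Big(\frac12\Psi_\ell+\frac18\sum_i\tanh^2w_{i\ell}\Big),$$
where the maximum is over the states after each query. Put $A_0=m$, $A_{L+1}=0$ and $\Sigma_\ell=A_{\ell-1}+A_\ell+A_{\ell+1}$.

**Lemma 14 (Steps).** Link $\ell$ makes at most $\min\{2/\tau^2,\ 4A_\ell/(m\tau^2)\}$ steps in total. After every query, $\sum_i\tanh^2w_{i\ell}\le8A_\ell$. The loop of one link in step 1 can be executed in time $O(m\log(1/\tau))$.

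*Proof.* The function $\ln(1+\tanh w)=w-\ln\cosh w$ has derivative $1-\tanh w$ and second derivative in $[-1,0]$. Since $|\nabla_{i\ell}f|\le1$, a step raises $\Psi_\ell$ by at least $m(\tau|\varrho_\ell|-\tau^2/2)\ge m\tau^2/2$. Moreover, $\Psi_\ell$ starts at zero and never exceeds $m\ln2$. This proves the first two claims.

Let $s$ be the initial sign of $\varrho_\ell$. Along repeated steps with sign $s$, the quantity $s\varrho_\ell$ is non-increasing and falls by at most $\tau$ per step. The loop thus never changes sign, and it ends at the first step count with $s\varrho_\ell\le\tau$. Bisection finds this count. ∎

### C.1 Failure Event and Its Probability

The *ghost run* uses the same analyst, sample and noise as the real run, but keeps $w_{iL}=0$ throughout. Denote its queries by $f'_t$. The failure event is $F=F^N\cup F^G\cup F^I$, where
$$\begin{aligned}
F^N&=\{\exists t\le k:\ |\xi_t|>\sqrt{2\iota}\},\\
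F^G&=\Big\{\exists t:\ \Big|\tfrac1m\textstyle\sum_if'_t(\omega_{iL})-\mu f'_t\Big|>\beta/2\Big\},\\
F^I&=\{\exists\ell\in\{1,\dots,L\}:\ A_\ell>\Sigma_\ell/4+7\iota\}\setminus F^N .
\end{aligned}$$

**Lemma 15.** $\mathbb P(F)\le(4k+6L)e^{-\iota}\le\delta/2$.

*Proof.* **Events $F^N$ and $F^G$.** The Gaussian tail bound gives $\mathbb P(F^N)\le2ke^{-\iota}$. The ghost run does not depend on block $L$, so Hoeffding's inequality gives $\mathbb P(F^G)\le2ke^{-m\beta^2/2}\le2ke^{-\iota}$.

**Event $F^I$.** Fix $\ell$ and condition on all blocks other than $\ell-1$ and $\ell$. The remaining data are the independent pairs $X_i=(\omega_{i,\ell-1},\omega_{i\ell})$. Only the links in $\mathcal N=\{\ell-1,\ell,\ell+1\}\cap\{1,\dots,L\}$ use them.

A *log* is a finite list of triples, each consisting of a query index, a link in $\mathcal N$ and a sign. There are at most $(6k)^j$ logs of length $j$. The *replay* of a log $\pi$ is the run in which the links in $\mathcal N$ make exactly the steps listed in $\pi$, while everything else proceeds as usual. The real run coincides with the replay of its own log.

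Fix $\pi$. In its replay $w_{ij}=\nabla_{ij}W_j$, where the function $W_j$ is $\tau$ times the signed sum of the queries at which link $j$ has stepped. If query $t$ is a read, let
$$g_{ti}(X_i)=\frac1{m\sigma}\Big(\mathbf 1\{\ell=1\}f_t(\omega_{i0})+\sum_{j\in\mathcal N}\tanh(\nabla_{ij}W_j)\,\nabla_{ij}f_t\Big).$$
For all other $t\le k$, let $g_{ti}=0$. Put $Y_t=\sum_ig_{ti}(X_i)+\xi_t$.

The answer to a read is $\sigma Y_t$ plus a term determined by the queries and the conditioned blocks. By induction, the query $f_t$, the decision to read it, the functions $W_j$ after it, and the functions $g_{ti}$ are all determined by $Y_1,\dots,Y_{t-1}$.

We now check the conditions of Lemma 17, stated in Section C.4. The bracket above has at most three terms, so $|g_{ti}|\le b:=3/(m\sigma)$. The choice of $m$ gives $mb^2=18\iota/(m\beta^2)\le1/8$ and $\sqrt{2\iota}\le1/(4b)$.

For a fixed function $W$, the variable $\phi=\tanh(\nabla_{i\ell}W)$ is symmetric. Hence
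$$\mathbb E\big[\sqrt{1+\phi}\,e^{\phi^2/8}\big]=\mathbb E\Big[\frac{\sqrt{1+\phi}+\sqrt{1-\phi}}2\,e^{\phi^2/8}\Big]\le\mathbb E\big[(1-\phi^2/8)e^{\phi^2/8}\big]\le1 .$$
Multiply over $i$, and bound the maximum over $t$ by a sum. This shows that $A_\ell-\ln k$, viewed as a function of $(Y,X)$, is admissible in the sense of Lemma 17.

Apply that lemma to every log $\pi$, with $x=\iota+|\pi|\ln(12k)$. The exceptional probabilities sum to at most $3e^{-\iota}\sum_{j\ge0}2^{-j}=6e^{-\iota}$. Outside these exceptions and $F^N$, the real run with its own log $\pi$ satisfies
$$A_\ell\le16\iota\sum_{t,i}g_{ti}(X_i)^2+6\iota|\pi|+7\iota ,$$
where we used $\ln(12k)\le\iota$.

By Lemma 14, $|\pi|\le4\Sigma_\ell/(m\tau^2)$. By Lemma 14 and Cauchy–Schwarz, each read has $\sum_ig_{ti}(X_i)^2\le24\Sigma_\ell/(m\sigma)^2$. Therefore
$$A_\ell\le\Big(\frac{768\iota^2R}{m^2\beta^2}+\frac{24\iota}{m\tau^2}\Big)\Sigma_\ell+7\iota\le\frac14\Sigma_\ell+7\iota .$$
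A union bound over $\ell$ gives $\mathbb P(F^I)\le6Le^{-\iota}$. ∎

### C.2 Accuracy of the Core

**Lemma 16.** Outside $F$, every query satisfies $|\hat a_t-\mu f_t|\le\beta$ and $|\sigma\xi_t|\le\beta$, whether or not it is a read.

*Proof.* The second bound holds outside $F^N$. For the first, rearrange the inequality that holds outside $F^N\cup F^I$:
$$A_\ell\le\tfrac13(A_{\ell-1}+A_{\ell+1})+\tfrac{28}3\iota\qquad(1\le\ell\le L).$$
The sequence $\bar A_\ell=m2^{-\ell}+28\iota$ satisfies the reverse inequality, and it dominates $A_\ell$ at $\ell=0$ and $\ell=L+1$. If $\max_\ell(A_\ell-\bar A_\ell)$ were positive, it would be attained at an interior index and be at most two thirds of itself. This is impossible, so
$$A_L\le m2^{-L}+28\iota\le\frac{m\tau^2}8+\frac{28m\tau^2}{250}<\frac{m\tau^2}4 .$$
By Lemma 14, link $L$ makes no step. The real run therefore equals the ghost run. Telescoping gives
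$$\Big|\frac1m\sum_if_t(\omega_{iL})-\hat a_t\Big|=\Big|\sum_{\ell=1}^L\varrho_\ell\Big|\le L\tau=\beta/2 ,$$
and the claim follows because we are outside $F^G$. ∎

### C.3 Proof of Theorem 9

Given an adversary for Algorithm 2, we construct an analyst of the core who knows $\mu$ and simulates that adversary. On the query $(f_t,\theta_t)$, she draws $Z_t$ herself and submits $f_t$. She marks it as a read exactly when
$$|\mu f_t|+4\beta+8\beta Z_t\ge\theta_t .$$
After a read she applies the rule of step 3. Otherwise she replies $\bot$. She stops after the $B$-th numerical reply or the $R$-th read. We couple this simulation with the real interaction by using the same sample and the same $\xi_t$ and $Z_t$.

Call a read *decisive* if $|\mu f_t|+8\beta Z_t\ge\theta_t$. Given the past and the fact that a read occurs, it is decisive with probability at least $e^{-1/2}>1/2$, since $Z_t$ is exponential. As $R\ge4B$, Hoeffding's inequality bounds the probability of $R$ reads with fewer than $B$ decisive ones by $e^{-R/8}\le\delta/4$. Also, $\mathbb P(\max_tZ_t>\iota_0)\le\delta/4$. We exclude these two events and the event $F$ of the simulation, at a total cost of at most $\delta$.

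By Lemma 16, $y_t=\hat a_t+\sigma\xi_t$ is within $2\beta$ of $\mu f_t$ throughout the simulation. On a query that is not read, step 3 would therefore also reply $\bot$. So the two interactions agree until the simulation stops. Every decisive read produces a numerical reply. Thus, if the $R$-th read is reached, the $B$-th numerical reply has been given by then. The simulation consequently covers all replies to which Definition 8 refers.

These replies are valid. A reply $\bot$ implies $|\mu f_t|\le|y_t|+2\beta<\theta_t$. A numerical reply has error at most $2\beta\le\alpha$, and it implies
$$|\mu f_t|\ge\theta_t-4\beta-8\beta\iota_0\ge\theta_t-\alpha .$$
If $\theta_t=0$, step 3 always returns a number. Finally, $L=O(\log(1/\beta))$, so the bounds on sample size and time follow from the choice of $m$ and Lemma 14. ∎

### C.4 Technical Lemma

The following lemma bounds what adaptive Gaussian measurements reveal about independent data. The confidence parameter $x$ enters *additively*, which is what makes the union bound over logs affordable.

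**Lemma 17.** Let $X=(X_1,\dots,X_m)$ have a product law $P$. Let $\xi_1,\dots,\xi_k$ be independent standard Gaussians, independent of $X$. Let
$$Y_t=\sum_ig_{ti}(X_i)+\xi_t,\qquad v_t=\sum_ig_{ti}(X_i)^2,$$
where the functions $g_{ti}$ are determined by $Y_1,\dots,Y_{t-1}$ and satisfy $|g_{ti}|\le b$ with $mb^2\le1/8$. Call a function $\Gamma(y,\cdot)$ *admissible* if $\int e^{\Gamma(y,\cdot)}\,dP\le1$ for every $y\in\mathbb R^k$.

For each admissible $\Gamma$ and each $x>0$, with probability at least $1-3e^{-x}$, either $\max_t|\xi_t|>1/(4b)$ or
$$\Gamma(Y,X)\le8\sum_tv_t\xi_t^2+6x .$$

*Proof.* We define product laws $P_t=\bigotimes_iP_{ti}$ that depend only on $Y_1,\dots,Y_{t-1}$, starting from $P_1=P$. Let $p_t=\sum_iP_{ti}g_{ti}$. Let $e_t$ be $Y_t-p_t$ clipped to $[-1/(2b),1/(2b)]$, and set
$$\frac{dP_{t+1,i}}{dP_{ti}}=\frac{1+e_tg_{ti}}{1+e_tP_{ti}g_{ti}},\qquad\Delta_t=\sum_ig_{ti}(X_i)-p_t .$$

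Consider the reference law under which $X\sim P$ is independent of $Y$, and $Y_t\sim N(p_t,1)$ given its past. The log-likelihood ratio of the true law to the reference law is
$$\mathcal L=\sum_t\big(\Delta_t\xi_t+\Delta_t^2/2\big).$$
A change of measure shows that $\mathbb Ee^{\Gamma-\mathcal L}\le1$ for every admissible $\Gamma$. The function $\Gamma_0=\ln(dP_{k+1}/dP)$ is also admissible. Moreover, $\exp\sum_t(\Delta_t\xi_t-\Delta_t^2/2)$ has mean one. Three applications of Markov's inequality show that, with probability at least $1-3e^{-x}$,
$$\Gamma\le\mathcal L+x,\qquad\Gamma_0\le\mathcal L+x,\qquad\mathcal L\le\sum_t\Delta_t^2+x.\tag{2}$$

Suppose that $|\xi_t|\le1/(4b)$ for all $t$. Since $|\Delta_t|\le2mb\le1/(4b)$, no clipping occurs and $e_t=\Delta_t+\xi_t$. The bounds $u-u^2\le\ln(1+u)\le u$ for $|u|\le1/2$ give
$$\Gamma_0\ge\sum_t(e_t\Delta_t-e_t^2v_t).$$
Using (2) and $v_t\le1/8$, we obtain
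$$x\ge\Gamma_0-\mathcal L\ge\sum_t\Big(\frac{\Delta_t^2}2-v_t(\Delta_t+\xi_t)^2\Big)\ge\sum_t\Big(\frac{\Delta_t^2}4-2v_t\xi_t^2\Big).$$
Hence $\sum_t\Delta_t^2\le8\sum_tv_t\xi_t^2+4x$. The first and third inequalities in (2) complete the proof. ∎
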